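# Sharp Lengthscale Thresholds for Heteroscedastic Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization for replicable experiments models the objective and the noise variance with two squared exponential kernels, of lengthscales $\ell$ and $\ell'$. The known regret guarantee after $T$ iterations is $\widetilde O(\sqrt T)$, whatever the shape of the noise. We determine when an algorithm that knows this shape can do better. The answer depends on $\ell'/\ell$, whose critical value is $0$ in dimension one, $1/\sqrt2$ in dimension two, and $1$ in all higher dimensions. Above the critical value, *every* nonzero variance function forces regret $\Omega(\sqrt T)$, even if infinitely many inputs are noise-free. Below it, an explicit variance function that is positive almost everywhere admits *bounded* batch regret and polylogarithmic cumulative regret. We also show, with matching upper and lower bounds, that every number in $[0,1/2]$ is the minimax regret exponent of some such variance function in dimension at least two. In dimension one, only $0$ and $1/2$ occur. The bounded-regret examples tolerate a quasi-polynomially small noise floor, whereas any polynomially small floor restores the $\sqrt T$ rate.

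## 1 Introduction

*Bayesian optimization* (BO) is often applied to experiments whose noise level depends on the condition being tested. Dai et al. [6] study such experiments when each iteration has a fixed budget, to be divided among conditions and their replications. Their BTS-RED algorithms replicate noisy conditions until all averaged observations meet a common variance bound. The objective lies in the *reproducing kernel Hilbert space* (RKHS) of a *squared exponential* (SE) kernel $k$. An unknown noise variance is assumed to lie in the RKHS of a second SE kernel $k'$, whose lengthscale may differ. The resulting regret bound is $\widetilde O(\sqrt T)$, and it involves the noise only through its maximum.

Equalizing the noise gives up a possible advantage. Functions in the RKHS of an SE kernel are analytic, so precise measurements at quiet inputs carry information about noisy inputs far away. Lower bounds for constant noise [12, 16] imply that $\sqrt T$ is unavoidable when the variance is bounded away from zero. They leave two questions open for the remaining variance functions: *(a) when can the $\sqrt T$ rate be improved, and (b) what can replace it?*

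For the first question, we find a sharp threshold in the ratio of the two lengthscales (Sec. 3.1). On one side, no variance function in the model permits a better power of $T$. On the other, exact measurements along a short arc can give bounded batch regret. We also bound from both sides how exact these measurements must be (Sec. 3.2).

For the second question, we construct a family of variance functions and compute their minimax regret exponents, which fill the interval $[0,1/2]$ (Sec. 4). All our lower bounds hold for adaptive, randomized algorithms with arbitrary replication rules.

## 2 Background

Let $\mathcal X\subset\mathbb R^d$ be a closed axis-parallel cube of side $2s>0$. Let $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$, and define $k'$ in the same way with lengthscale $\ell'$. Their RKHSs are $\mathcal H_k$ and $\mathcal H_{k'}$. The objective satisfies $\|f\|_k\le B$. We call a variance function $\sigma^2:\mathcal X\to[0,\infty)$ *admissible* if it belongs to $\mathcal H_{k'}$ and is not identically zero. Such a function is analytic, so it is positive almost everywhere.

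In iteration $t$, an algorithm selects $b_t\ge1$ inputs $x_t^{(b)}$ and positive replication counts whose sum is at most $\mathbb B$. Each replication at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2(x))$ noise. As in [5, 6], the *batch* and *sequential* cumulative regrets are

$$R_T=\sum_{t=1}^T\min_{b\le b_t}\big[\max f-f(x_t^{(b)})\big],\qquad R'_T=\sum_{t=1}^T\sum_{b\le b_t}\big[\max f-f(x_t^{(b)})\big].$$

Define $\mathcal R_T(\sigma)=\inf\sup_{\|f\|_k\le B}\mathbb E R_T$, where the infimum is over algorithms that know $\sigma$, $B$ and $T$. Define $\mathcal R'_T(\sigma)$ likewise. Lower bounds on these quantities also apply when $\sigma$ is unknown.

We fix $B>0$ and $\mathbb B\ge2$. Our results on $\mathcal R'_T$ also hold for $\mathbb B=1$, where $R'_T$ is the usual cumulative regret of BO. Positive constants $c,C$ may change between lines and may depend on the fixed problem parameters, including $\sigma$ and $\mathbb B$.

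For sub-Gaussian noise and the SE kernel, the algorithm of [4, Theorem 3] has expected regret $\widetilde O(\sqrt T)$ with one query per iteration. Hence every bounded $\sigma$ satisfies

$$\mathcal R_T(\sigma)\le\mathcal R'_T(\sigma)=\widetilde O(\sqrt T).\tag{1}$$

Our setting differs from [6] in two ways. We work on the cube instead of a finite discretization, and we allow the variance to vanish. Our upper bounds remain valid on any finite subdomain containing the probed inputs, and Sec. 3.2 treats strictly positive variances.

## 3 Bounded Regret and $\sqrt T$ Regret

### 3.1 The Critical Lengthscale Ratio

Set $\lambda_1=0$, $\lambda_2=1/\sqrt2$, and $\lambda_d=1$ for $d\ge3$. The following theorem is proved in Appendix B.

**Theorem 3.1 (Critical ratio).**

*(a) If $\ell'/\ell>\lambda_d$, or if $\ell'=\ell$, then every admissible $\sigma^2$ has $\mathcal R_T(\sigma)=\Omega(\sqrt T)$. Both minimax regrets are therefore $\widetilde\Theta(\sqrt T)$.*

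*(b) If $\ell'/\ell<\lambda_d$, then some admissible $\sigma^2$ has $\mathcal R_T(\sigma)=O(1)$ and $\mathcal R'_T(\sigma)=O(\log^CT)$.*

In particular, when the two kernels coincide, the power of $T$ in [6] is optimal for each admissible variance function individually.

**Origin of the Thresholds.** Suppose a nonzero $g\in\mathcal H_k$ satisfies $|g|\le C\sigma$. Adding a small multiple of $g/\sqrt T$ to the objective is then hard to detect, wherever the algorithm queries. When $\ell'\ge\ell$, we can take $g=\sigma^2$. In the plane, a nonnegative analytic function vanishes to even order along each interior curve of zeros. This lets us construct an analytic substitute for its square root, which gains a factor $\sqrt2$. In dimension three, a curve can instead be cut out by a sum of two squares, and the gain disappears.

**The Examples.** Take $\ell=1$ and put $S(a,\tau)=e^{\rho a^2/2}-\tau e^{-\rho a^2/2}$. After a translation of the cube, part (b) uses

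$$\sigma^2(x)=e^{-|x|^2/2\ell'^2}\times\begin{cases}S(x_1,\,2+x_2)^2,& d=2,\quad 1<\rho<1/(2\ell'^2),\\[2pt] \big|S\big(\tfrac{x_1+ix_2}{\sqrt2},\,2+ix_3\big)\big|^2,& d\ge3,\quad 1<\rho<1/\ell'^2.\end{cases}\tag{2}$$

The algorithm uses two slots of each batch and no replications. One slot probes the zero set of $\sigma$. The other queries the maximizer of a function fitted to earlier probes.

### 3.2 Strictly Positive Noise Variance

Let $x_0$ be the center of $\mathcal X$ and put $\sigma_\eta^2=\sigma^2+\eta^2k'(\cdot,x_0)$. If $\sigma^2$ is admissible and $\eta>0$, then $\sigma_\eta^2$ is admissible and strictly positive. The next result is proved in Appendix C.

**Theorem 3.2 (Noise floor).**

*(a) For any $d,\ell,\ell'$, any admissible $\sigma^2$ and any fixed $K>0$, the choice $\eta=T^{-K}$ gives $\mathcal R_T(\sigma_\eta)=\Omega(\sqrt T)$.*

*(b) For each example in (2), there is $C'$ such that both bounds of Theorem 3.1(b) hold for $\sigma_\eta$ whenever $\eta\le\exp(-\log^{C'}T)$.*

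Thus the examples need only polylogarithmically many accurate digits per probe. A floor that leaves $O(\log T)$ accurate digits rules out a better power of $T$ for every admissible variance function.

## 4 Intermediate Regret Exponents

We now fill in the range between bounded regret and $\sqrt T$ (proof in Appendix D).

**Theorem 4.1 (All exponents).** *Let $d\ge2$, $\beta\ge1/2$ and $\ell'/\ell<e^{-\beta}/\sqrt2$. There is an admissible $\sigma^2$, independent of $T$, such that*

$$\mathcal R_T(\sigma)=T^{\max\{1-\beta,\,0\}+o(1)},\qquad \mathcal R'_T(\sigma)=T^{\min\{1/2,\;1/(1+\beta)\}+o(1)}.$$

Together with Theorem 3.1(b), this realizes every exponent in $[0,1/2]$ for each notion of regret. For $\ell=1$ and $\mathcal X=[-s,s]^d$, the example is

$$\sigma^2(x)=e^{-|x|^2/2\ell'^2}\big(x_2-\phi(x_1)\big)^2,\qquad \phi(z)=\sum_{m\in\{1^4,2^4,\dots\}}\Big(\frac{e\rho}{m}\Big)^{m/2}z^m,\qquad\rho=e^{2\beta}.\tag{3}$$

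Here $n$ exact probes determine $f$ up to an error $n^{-\beta+o(1)}$.

**The Value of a Second Slot.** At $\beta=1$, the minimax batch regret is $T^{1/2+o(1)}$ for $\mathbb B=1$ and $T^{o(1)}$ for $\mathbb B=2$. The bound in [6] improves only by a constant factor when the budget is doubled, whereas the true improvement can be $T^{1/2-o(1)}$.

**One-Dimensional Inputs.** The condition $d\ge2$ is necessary, even without any smoothness of the noise (proof in Appendix E).

**Theorem 4.2 (Dichotomy).** *Let $d=1$ and let $\sigma$ be bounded and measurable. If $|P|\le\sigma$ on $\mathcal X$ for some nonzero polynomial $P$, then $\mathcal R_T(\sigma)=\Omega(\sqrt T)$. Otherwise $\mathcal R_T(\sigma)=O(1)$ and $\mathcal R'_T(\sigma)=O(\log T)$.*

## 5 Related Works

Separate RKHSs for the mean and the variance are used in [13] and [6]. For constant noise, lower bounds for the SE kernel were proved in [16], and [12] recently obtained $\Omega(\sqrt{T(\log T/\log\log T)^d})$. These are stronger than ours by logarithmic factors, but they require noise at every input. When there is no noise at any input, bounded regret is attainable [8]. The works [9, 18] give variance-dependent upper and lower bounds for kernel and linear bandits in terms of a sequence of variances over time.

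The closest earlier observation is due to Kirschner and Krause [10]. They note that in a linear bandit, a basis of noise-free actions lets the regret stop growing after finitely many steps. Our algorithms use this idea. In an infinite-dimensional RKHS, however, no finite set of probes determines the objective. The issues become whether a smooth variance function can vanish on a determining set, and how quickly samples from that set reveal $f$. A continuum of minimax exponents, in the range $[1/2,1]$, is known for partial monitoring [11].

Complex hypersurfaces that are sampling for the Bargmann–Fock space are studied in [14]. The work [15] studies real-analytic curves as uniqueness sets for functions of exponential type by passing to the complex curves that contain them. We use the same passage, with finitely many samples. Our other classical ingredients are the Hörmander–Bombieri existence theorem [3, 7], Carlson's theorem [2] (Lemma B.3 is a finite version), Weierstrass preparation, and weighted Fekete points. To our knowledge, the thresholds and the intermediate exponents are new.

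## 6 Conclusion

The ratio of the two lengthscales decides whether any admissible noise function permits a better power of $T$ than the bound of [6]. As the noise function and the ratio vary, every exponent between $0$ and $1/2$ occurs in dimension at least two. The improvements use a known variance function and very accurate probes, so they describe the limits of the model more than a laboratory procedure. Theorem 3.1 leaves one boundary case open, namely $d=2$ with $\ell'/\ell=1/\sqrt2$. We have not treated the mean-variance objective or optimized the dependence on $\mathbb B$.

## References

[1] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.*, 10, 1970.

[4] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

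[5] E. Contal, D. Buffoni, A. Robicquet, and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *ECML PKDD*, 2013.

[6] Z. Dai, Q. P. Nguyen, S. S. Tay, D. Urano, R. Leong, B. K. H. Low, and P. Jaillet. Batch Bayesian optimization for replicable experimental design. *NeurIPS*, 2023.

[7] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[8] S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

[9] S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.

[10] J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

[11] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

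[12] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[13] A. Makarova, I. Usmanova, I. Bogunovic, and A. Krause. Risk-averse heteroscedastic Bayesian optimization. *NeurIPS*, 2021.

[14] J. Ortega-Cerdà, A. Schuster, and D. Varolin. Interpolation and sampling hypersurfaces for the Bargmann–Fock space in higher dimensions. arXiv:math/0411308, 2004.

[15] A. Rashkovskii, A. Ulanovskii, and I. Zlotnikov. On 2-dimensional mobile sampling. arXiv:2005.11193, 2020.

[16] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[17] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52, 2006.

[18] H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, and Q. Gu. Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.

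## Appendix A: Expressions of the RKHS and Auxiliary Lemmas

We rescale so that $\ell=1$. Both kernels are stationary, so we may also translate $\mathcal X$. Write $E(x)=e^{-|x|^2/2}$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$.

The Fock space $\mathcal F$ consists of the entire functions $G=\sum_\alpha c_\alpha z^\alpha$ on $\mathbb C^d$ with

$$\|G\|_{\mathcal F}^2=\sum_\alpha\alpha!\,|c_\alpha|^2=\pi^{-d}\int_{\mathbb C^d}|G|^2e^{-|z|^2}<\infty.$$

The Cauchy–Schwarz inequality gives

$$|G(z)|\le\|G\|_{\mathcal F}\,e^{|z|^2/2}.\tag{4}$$

We use three facts from [17].

- $\mathcal H_k$ consists of the functions $EG$, where $G\in\mathcal F$ has real coefficients, and $\|EG\|_k=\|G\|_{\mathcal F}$.
- Neither RKHS contains a nonzero constant.
- $\mathcal H_{k'}\subset\mathcal H_k$ if $\ell'\ge1$.

By scaling, every element of $\mathcal H_{k'}$ has the form $e^{-|x|^2/2\ell'^2}F(x)$, with $F$ entire and $|F(z)|\le Ce^{|z|^2/2\ell'^2}$. Conversely, an entire $F$ that is real on $\mathbb R^d$ gives such an element if $|F(z)|\le Ce^{\theta|z|^2}$ for some $\theta<1/(2\ell'^2)$.

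### A.1 Tools for Upper Bounds

**Lemma A.1.** *Suppose that for each $n\le T$, single observations at a fixed set of at most $n$ inputs yield a continuous estimate $\hat f$ with $\mathbb E\|\hat f-f\|_\infty\le\varepsilon_n$ whenever $\|f\|_k\le B$. Then*

$$\mathcal R'_T\le\min_{n\le T}(2Bn+2T\varepsilon_n),\qquad\mathcal R_T\le2B+4\sum_{j\ge0:\,2^j\le T}2^j\varepsilon_{2^j}.$$

*Proof.* Every input has regret at most $2B$, and a maximizer of $\hat f$ has expected regret at most $2\varepsilon_n$. For the first bound, query the $n$ inputs and then commit to that maximizer.

For the second, let block $j$ consist of the iterations $2^j\le t<2^{j+1}$. During block $j$, one slot queries the set for $n=2^j$. Throughout block $j+1$, the other slot queries the resulting maximizer. ∎

Call a finite set $A\subset\mathcal X$ *$(\delta,\varepsilon)$-determining* if $\|f\|_k\le1$ and $\max_A|f|\le\delta$ together imply $\|f\|_\infty\le\varepsilon$. Given observations on such a set, let $\hat f$ minimize the largest absolute residual subject to $\|\hat f\|_k\le B$. Its error is always at most $2B$. Applying the definition to $(\hat f-f)/2B$ gives

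$$\|\hat f-f\|_\infty\le2B\varepsilon\quad\text{if all noise terms are at most $B\delta$ in absolute value.}\tag{5}$$

**Lemma A.2.** *Write $\mathcal X=\mathcal X_0\times\mathcal X_1$ as a product of cubes. Let $A$ be $(\delta,\varepsilon)$-determining for $\mathcal X_0$, and let $A'$ be the tensor Chebyshev grid in $\mathcal X_1$ with $q$ nodes per axis. Then $A\times A'$ is $(\delta,Cq^d(\varepsilon+2^{-q}))$-determining.*

*Proof.* Let $\|f\|_k\le1$ and $|f|\le\delta$ on $A\times A'$. Restriction to a slice does not increase the RKHS norm, so $|f|\le\varepsilon$ on $\mathcal X_0\times A'$. By (4) and Cauchy's estimates, each $f(x,\cdot)$ is within $C2^{-q}$ of a polynomial of degree less than $q$ on $\mathcal X_1$. The Lebesgue constant of $A'$ is at most $Cq^d$, which gives the claim. ∎

### A.2 Tools for Lower Bounds

**Lemma A.3.** *Let $g$ be smooth and nonconstant on $\mathcal X$. There are $f_0$ with $\|f_0\|_k=1$, numbers $\theta_0,\dots,\theta_{\mathbb B}\in(0,1]$ and $\gamma>0$, and disjoint closed sets $A_0,\dots,A_{\mathbb B}$ with the following property. If $u$ is continuous and $\|u-f_0-\theta_ig\|_\infty\le\gamma$, then $u\le\max u-\gamma$ outside $A_i$.*

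*Proof.* Choose an open ball inside $\mathcal X$ on which $\nabla g\ne0$, and let $f_0$ be the kernel function centered at its center. For all small $\theta$, every maximizer of $f_0+\theta g$ lies in this ball and satisfies $\nabla f_0+\theta\nabla g=0$. Distinct small values of $\theta$ therefore have disjoint sets of maximizers.

Choose $\mathbb B+1$ such values. By compactness, the sets $A_i$ of $3\gamma$-optimal points of $f_0+\theta_ig$ are disjoint for small $\gamma$. These sets have the stated property. ∎

**Lemma A.4.** *Let $g$ be as in Lemma A.3, and let the noise level $\sigma_T$ depend on the horizon. Suppose that $g_T\in\mathcal H_k$ satisfy $\|g_T\|_k\le C\sqrt T$, $|g_T|\le C\sigma_T$ and $\|g_T-g\|_\infty\to0$. Then $\mathcal R_T(\sigma_T)=\Omega(\sqrt T)$.*

*In particular, $\mathcal R_T(\sigma)=\Omega(\sqrt T)$ if some nonzero $g\in\mathcal H_k$ satisfies $|g|\le C\sigma$.*

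*Proof.* Put $\epsilon=c_0/\sqrt T$. For small $c_0$, the objectives $\epsilon(f_0+\theta g_T)$, $0\le\theta\le1$, have norm at most $B$. Fix an algorithm, and let $\mathbb P_\theta$ be the law of its transcript.

Each observation contributes at most $C^2\epsilon^2/2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$. An observation with $\sigma_T=0$ contributes nothing, because $g_T=0$ there. By the chain rule and Pinsker's inequality, the total variation distance is at most $1/(2\mathbb B+2)$ when $c_0$ is small.

Every batch misses one of the $\mathbb B+1$ sets $A_i$. Hence some $A_i$ is missed by at least $T/(\mathbb B+1)$ batches in expectation under $\mathbb P_0$. It is then missed by at least $T/(2\mathbb B+2)$ batches in expectation under $\mathbb P_{\theta_i}$. For large $T$, each miss costs at least $\gamma\epsilon$. ∎

## Appendix B: Proof of Theorem 3.1

### B.1 Above the Critical Ratio

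By Lemma A.4, it suffices to find a nonzero $g\in\mathcal H_k$ with $|g|\le C\sigma$.

If $\ell'\ge1$, take $g=\sigma^2$. If $d=1$, the analytic function $\sigma^2$ has finitely many zeros in $\mathcal X$. A polynomial $P$ with the same zeros and multiplicities satisfies $|P|\le C\sigma^2$, so take $g=EP$. One case remains.

**Lemma B.1.** *If $d=2$, $\ell'>1/\sqrt2$ and $\sigma^2$ is admissible, then some nonzero $g\in\mathcal H_k$ satisfies $|g|\le C\sigma$.*

*Proof.* We use two classical results.

- *Hörmander–Bombieri* [7, Theorem 4.4.4]. Let $\varphi$ be plurisubharmonic on $\mathbb C^n$, with $e^{-\varphi}$ integrable near some point. Then some entire $G\not\equiv0$ satisfies $\int|G|^2e^{-\varphi}(1+|z|^2)^{-3n}<\infty$.
- *Łojasiewicz* [1, Theorem 6.4]. Let $h_1,h_2$ be real analytic near a compact semianalytic set, on which every zero of $h_1$ is a zero of $h_2$. Then $|h_2|^L\le C|h_1|$ on that set for some positive integer $L$.

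Write $\sigma^2=e^{-|x|^2/2\ell'^2}F$. Here $|F(z)|\le Ce^{\theta|z|^2}$ with $\theta=1/(2\ell'^2)<1$. The first result, with $\varphi=\log|F|$, gives an entire $G\not\equiv0$ such that

$$\int_{\mathbb C^2}|G|^2|F|^{-1}(1+|z|^2)^{-6}<\infty.\tag{6}$$

Since $\theta<1$, it follows that $PG\in\mathcal F$ for every polynomial $P$.

Fix $p\in\mathcal X$. Factor the holomorphic germ of $F$ at $p$ as $F=v^2u$, with $u$ square-free. By (6), $G/v$ is square-integrable near $p$. Square-integrable holomorphic functions extend across analytic hypersurfaces, so $|G|\le C|v|$ near $p$.

A square-free germ in two variables has no singular zero near $p$, except possibly $p$ itself. At any other nearby zero of $u$, the function $F$ therefore vanishes to odd order. This cannot happen at an interior point of $\mathcal X$, because $F\ge0$ on $\mathcal X$.

Let $Q_p$ be the real polynomial $|x-p|^2$ times the four affine functions defining the sides of $\mathcal X$. We have shown that $Q_p$ vanishes at all zeros of $u$ in $\mathcal X$ near $p$. The second result gives $|Q_p|^{L_p}\le C|u|^2\le C|u|^{1/2}$ there. Hence

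$$|Q_p^{L_p}G|\le C|v||u|^{1/2}=C\sqrt F$$

on a neighborhood of $p$ in $\mathcal X$.

Cover $\mathcal X$ by finitely many such neighborhoods, and let $P$ be the product of the corresponding $Q_p^{L_p}$. Then $|PG|\le C\sigma$ on $\mathcal X$. Write $PG=G_1+iG_2$, where $G_1,G_2\in\mathcal F$ have real coefficients. At least one of $EG_1,EG_2$ is nonzero and serves as $g$. ∎

### B.2 Below the Critical Ratio

We first check that (2) is admissible, using $|S(a,\tau)|\le(1+|\tau|)e^{\rho|a|^2/2}$. For $d=2$, the entire factor in (2) is at most $C(1+|z|)^2e^{\rho|z|^2}$, which suffices. For $d\ge3$, it is

$$S(a,2+iz_3)\,S(b,2-iz_3),\qquad a=\frac{z_1+iz_2}{\sqrt2},\quad b=\frac{z_1-iz_2}{\sqrt2}.$$

Since $|a|^2+|b|^2=|z_1|^2+|z_2|^2$, this is at most $C(1+|z|)^2e^{\rho|z|^2/2}$, which also suffices.

For $\operatorname{Re}\tau>1$, the solutions of $e^{\rho a^2}=\tau$ are $\pm\psi_j(\tau)$, where

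$$\psi_j(\tau)=\sqrt{(\log\tau+2\pi ij)/\rho},\qquad j\in\mathbb Z.$$

We use principal branches, so each $\psi_j$ is holomorphic on this half-plane. Put $a_*=\psi_0(2)$ and $U=\{a\in\mathbb C:|e^{\rho a^2}|<3\}$. The next lemma transfers smallness near $a_*$ to many of these solutions.

**Lemma B.2.** *Fix a disc $D_0\subset U$ centered at $a_*$. There is $C_0$ such that the following holds for large $J$. Let $H$ be holomorphic on $U$, with $|H|\le1$ on $U\cap\{|a|\le J\}$ and $|H|\le\delta\le1$ on $D_0$. Then*

$$|H(\pm\psi_j(\tau))|\le\delta^{J^{-C_0}}\qquad\text{for }|j|\le J,\ |\tau-2|\le1/6.$$

*Proof.* The function

$$\Delta(a)=\tfrac12\Big(\sqrt{(\operatorname{Im}a)^2+(\log3)/\rho}-|\operatorname{Re}a|\Big)$$

is 1-Lipschitz, and $U=\{\Delta>0\}$. So the open disc of radius $\Delta(a)$ about any $a\in U$ lies in $U$.

A target $a'=\pm\psi_j(\tau)$ satisfies $|a'|\le C\sqrt J$ and $\rho\operatorname{Re}(a'^2)\le\log(13/6)$. Hence $\Delta(a')\ge c/\sqrt J$. Join $a_*$, $0$, $i\operatorname{Im}a'$ and $a'$ in this order by segments. Their contributions to $\int|da|/\Delta(a)$ are $O(1)$, $O(\log J)$ and $2\log\big(\Delta(i\operatorname{Im}a')/\Delta(a')\big)=O(\log J)$.

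Traverse the path in steps of arclength $\Delta(a)/8$, where $a$ is the current point. Each full step contributes at least $1/9$ to the integral, so there are $O(\log J)$ steps. For large $J$, all the discs of radius $\Delta(a)$ along the path lie in $\{|a|\le J\}$.

Let $m(a)$ be the supremum of $|H|$ on the disc of radius $\Delta(a)/8$ about $a$. The three-circles theorem bounds $|H|$ by $m(a)^{1/3}$ on the disc of radius $\Delta(a)/2$. That disc contains the small disc of the next step. The same theorem gives $m(a_*)\le\delta^c$. Iterating over the $O(\log J)$ steps proves the lemma. ∎

The following lemma transfers smallness back to a fixed disc. It is where we use $\rho>1$.

**Lemma B.3.** *Fix $r>0$. There is $c>0$ such that the following holds for large $J$ and all $|\tau-2|\le1/6$. Let $H$ be entire, with $|H(a)|\le e^{|a|^2/2}$ everywhere and $|H(\pm\psi_j(\tau))|\le e^{-J^2}$ for $|j|\le J$. Then $|H(a)|\le e^{-cJ}$ for $|a|\le r$.*

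*Proof.* Write $H(a)=H_0(a)+aH_1(a)$, with $H_0,H_1$ even and entire. Each of them is an entire function $\Phi$ of the variable $u$ defined by $\rho a^2=\log\tau+2\pi iu$. It satisfies $|\Phi(u)|\le Ce^{\pi|u|/\rho}$, and $|\Phi(j)|\le Ce^{-J^2}$ for integers $|j|\le J$.

Let $I$ be the Lagrange interpolant of $\Phi$ at these integers. On $|u|\le J+1$,

$$|I(u)|\le C(2J+1)^{2J+1}e^{-J^2}\le e^{-J}.$$

The function $\Psi=(\Phi-I)/\sin\pi u$ is holomorphic on $|u|<J+1$.

Put $\kappa=2(1-1/\rho)>0$. Choose $p_0>0$ with $\kappa(p_0-\coth p_0)\ge\pi$, and set $Y=J/\cosh p_0$. Let $\Omega$ be the disc $|u|<J+1/2$ with the slits $\{iy:|y|\ge Y\}$ removed. On $\partial\Omega$ we have $|\sin\pi u|\ge ce^{\pi|\operatorname{Im}u|}$, and therefore

$$\log|\Psi(u)|\le C+\pi|\operatorname{Re}u|-\tfrac\pi2\kappa|\operatorname{Im}u|.\tag{7}$$

Parametrize the slit plane conformally by $u=Y\sinh\zeta$, where $\zeta=p+iq$ and $|q|<\pi/2$. Consider the harmonic function

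$$V(u)=\kappa Y\operatorname{Re}(\zeta\sinh\zeta-\cosh\zeta)=\kappa\big(|p||\operatorname{Re}u|-|q||\operatorname{Im}u|-Y\cosh p\cos q\big).$$

Its boundary value on the slits is $-\frac\pi2\kappa|\operatorname{Im}u|$. On the circle, $J\le|u|\le Y\cosh p$ gives $|p|\ge p_0$. Since $Y\cosh p\cos q=|\operatorname{Re}u|\coth|p|$, we obtain $V\ge\pi|\operatorname{Re}u|-\frac\pi2\kappa|\operatorname{Im}u|$ there.

By (7) and the maximum principle, $\log|\Psi|\le C+V$ in $\Omega$. When $|a|\le r$, the variable $u$ is bounded, so $V(u)=-\kappa Y+O(1)$. Thus $|\Phi(u)|\le e^{-J}+Ce^{-\kappa Y}$, which proves the lemma. ∎

**Lemma B.4.** *For the examples (2), on a suitably translated cube, the zero set of $\sigma$ contains for each $n$ a $(ce^{-n^2},Ce^{-n^c})$-determining set of at most $n$ points.*

*Proof.* It suffices to treat large $n$. We begin with $d=3$, using the coordinates $(a,b,\tau)$ with $\tau=2+iz_3$. Put

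$$\chi(\tau)=\big(\psi_0(\tau),\psi_0(4-\tau),\tau\big).$$

For real $t$, the point $\chi(2+it)$ has $b=\bar a$. It is therefore a real input, and $\sigma$ vanishes there. Center $\mathcal X$ at $\chi(2)$, and choose $0<h\le1/6$ so that these inputs lie in $\mathcal X$ for $|t|\le h$. Our set corresponds to $n$ equally spaced values of $t\in[-h,h]$.

Let $\|G\|_{\mathcal F}\le1$ and $|G|\le e^{-n^2}$ on this set. Since $E$ is bounded above and below on $\mathcal X$, it is enough to prove $\|G\|_\infty\le Ce^{-n^c}$.

*Step 1: near the probes.* On $|\tau-2|\le5h$, the function $G\circ\chi$ is bounded by a constant. Its Lagrange interpolant at the nodes is bounded there by $n(3n)^ne^{-n^2}\le2^{-n}$. Their difference has $n$ zeros in $|\tau-2|\le h$. Dividing by the nodal polynomial and using the maximum principle gives

$$|G(\chi(\tau))|\le C2^{-n}\qquad(|\tau-2|\le h).$$

*Step 2: along the complex curve.* Choose $D_0$ so that $|e^{\rho a^2}-2|\le h$ and $\psi_0(e^{\rho a^2})=a$ on it. For $|j|\le J$ and either sign, the functions

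$$H(a)=G\big(a,\psi_0(4-e^{\rho a^2}),e^{\rho a^2}\big),\qquad H_j^\pm(b)=G\big(\pm\psi_j(4-e^{\rho b^2}),b,4-e^{\rho b^2}\big)$$

are holomorphic on $U$. By (4), they are bounded by $M=e^{CJ^2}$ at points of $U$ of modulus at most $J$.

Step 1 gives $|H|\le M2^{-n}$ on $D_0$. Applying Lemma B.2 to $H/M$, we get

$$|G(\pm\psi_j(\tau),\psi_0(4-\tau),\tau)|\le M2^{-nJ^{-C_0}}\qquad(|\tau-2|\le h).$$

This bounds $H_j^\pm$ on $D_0$, so we may apply Lemma B.2 to $H_j^\pm/M$. With $J=\lfloor n^{1/(2C_0+3)}\rfloor$, the result is

$$|G(\pm\psi_j(\tau),\pm\psi_{j'}(4-\tau),\tau)|\le M2^{-nJ^{-2C_0}}\le e^{-J^2}$$

for $|j|,|j'|\le J$, $|\tau-2|\le h$, and all four choices of signs.

*Step 3: off the curve.* Choose $r>h$ so that $\mathcal X\subset\{|a|,|b|,|\tau-2|\le r\}$. Fix $|\tau-2|\le h$ and put $J'=\lfloor J^{1/3}\rfloor$.

For $b=\pm\psi_{j'}(4-\tau)$ with $|j'|\le J'$, inequality (4) gives $|G(a,b,\tau)|\le e^{CJ'}e^{|a|^2/2}$. Lemma B.3 in the variable $a$ yields

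$$|G(a,b,\tau)|\le e^{CJ'-cJ}\le e^{-J'^2}\qquad(|a|\le r).$$

Now fix $|a|\le r$ and apply Lemma B.3 in the variable $b$, with $J'$ and $4-\tau$. This gives $|G|\le Ce^{-cJ'}$ for $|a|,|b|\le r$ and $|\tau-2|\le h$. The three-circles theorem in $\tau$, with radii $h,r,2r$, extends this bound to $|\tau-2|\le r$ with a smaller $c$. This finishes the case $d=3$.

For $d=2$, use $a=z_1$, $\tau=2+z_2$ and $\chi(\tau)=(\psi_0(\tau),\tau)$, with nodes $\tau=2+t$. The same steps apply with the variable $b$ omitted. For $d>3$, apply Lemma A.2 with $q=n$ to the three-dimensional set. The resulting set has $n^{d-2}$ points, so reindexing by its size only changes the constants. ∎

Observations on these sets are exact. By (5), Lemma A.1 applies with $\varepsilon_n=Ce^{-n^c}$. The series in its batch bound converges, and $n=\lceil(\log T)^{1/c}\rceil$ gives the sequential bound. This proves Theorem 3.1. ∎

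## Appendix C: Proof of Theorem 3.2

**(a)** The function $F=\sigma^2/E$ extends to an entire function with $|F(z)|\le Ce^{C|z|^2}$. Hence $F(\kappa\,\cdot)\in\mathcal F$ for some $\kappa\in(0,1)$. The Taylor polynomial $F_D$ of total degree $D$ therefore has $\|F_D\|_{\mathcal F}\le C\kappa^{-D}$.

Take $D=\lfloor\log T/(2\log(1/\kappa))\rfloor$ and $g_T=EF_D$, so that $\|g_T\|_k\le C\sqrt T$. Since $F$ is entire, $\|F-F_D\|_\infty$ decays faster than every exponential in $D$. For large $T$, this gives $\|g_T-\sigma^2\|_\infty\le T^{-K}$, and so

$$|g_T|\le\sigma^2+T^{-K}\le C\sigma_\eta.$$

Lemma A.4 now applies with the nonconstant function $g=\sigma^2$.

**(b)** Take $c$ from Lemma B.4 and put $n_T=\lceil(\log T)^{1/c}\rceil$. For a budget of $n$ probes, use the set with index $\min(n,n_T)$. The noise on this set has standard deviation at most $\eta$.

By Markov's inequality, the condition in (5) fails with probability at most $Cn_T\eta e^{n_T^2}$. This is $O(1/T)$ if $\eta\le\exp(-\log^{3/c}T)$. Lemma A.1 thus applies with $\varepsilon_n=Ce^{-n^c}+C/T$, which gives both bounds. ∎

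## Appendix D: Proof of Theorem 4.1

Let $\mathcal M=\{j^4:j\ge1\}$, $a_m=(e\rho/m)^{m/2}$ and $r_m=\sqrt{m/\rho}$. Recall that $\rho=e^{2\beta}\ge e$. The inequality $\log u\le u-1$ gives

$$a_mr^m=e^{m/2}(r/r_m)^m\le\exp\Big(\tfrac12\rho r^2-\tfrac12(\sqrt\rho\,r-\sqrt m)^2\Big).\tag{8}$$

The numbers $\sqrt m$, $m\in\mathcal M$, are distinct integers. Summing (8) gives $|\phi(z)|\le Ce^{\rho|z|^2/2}$. Since $\rho<1/(2\ell'^2)$, the function (3) is admissible. Its zero set passes through the center of $\mathcal X$, because $\phi(0)=0$.

Both bounds rest on the following form of Weierstrass preparation.

**Lemma D.1.** *For large $m=j^4$, put $M_m=e^{m/2-j^3}$. There is a function $W(z,w)$ with real Taylor coefficients, holomorphic on $\mathbb C\times\{|w|<2M_m\}$ and polynomial of degree $m$ in $z$, such that*

$$W=(\phi(z)-w)e^{-L_+}\quad(|z|\le r_m),\qquad W=a_mz^me^{L_-}\quad(|z|\ge r_m).$$

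*The functions $L_\pm$ are holomorphic near the respective regions and tend to zero uniformly on them as $m\to\infty$.*

*Proof.* Consider the annulus $\big||z|-r_m\big|\le1$, and write $\sqrt\rho\,|z|=\sqrt m+t$ with $|t|\le\sqrt\rho$. Both $|a_mz^m|$ and $e^{\rho|z|^2/2}$ equal $\exp(m/2+t\sqrt m+O(1))$.

Every other $m'\in\mathcal M$ has $|\sqrt{m'}-\sqrt m|\ge2j-1$. By (8), the other terms of $\phi$ sum to $O(e^{-j})|a_mz^m|$. The same bound holds for $2M_m$. On the annulus we may therefore write

$$\phi(z)-w=a_mz^me^{L(z,w)},\qquad L=O(e^{-j}).$$

Split the Laurent series of $L$ in $z$ into its nonnegative part $L_+$ and its negative part $L_-$. Cauchy's estimates on the circles of radii $r_m\pm1$ bound these by $O(r_me^{-j})=o(1)$ on the stated regions.

The two formulas for $W$ agree on the annulus. They define an entire function of $z$ that is asymptotic to $a_mz^m$, hence a polynomial of degree $m$. The construction is holomorphic in $w$ and commutes with complex conjugation. ∎

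### D.1 Upper Bounds

**Lemma D.2.** *For $d=2$, any $n$ distinct points of $\mathcal X$ on the graph of $\phi$ form a $(0,n^{-\beta+o(1)})$-determining set.*

*Proof.* Let $G$ vanish at these points, with $\|G\|_{\mathcal F}\le1$, and put $H(z)=G(z,\phi(z))$. Let $m'$ be the largest element of $\mathcal M$ with $4m'e^{m'}\le n$, and let $m$ be its predecessor. Then $m\sim\log n$ and $r_{m'}-r_m\to\infty$.

On $|z|=r_{m'}$ we have $|\phi|\le2e^{m'/2}$, so (4) gives $|H|\le\exp(3e^{m'})$. Since $H$ has $n$ zeros in $[-s,s]$,

$$\max_{|z|\le r_m}|H|\le\exp(3e^{m'})\Big(\frac{r_m+s}{r_{m'}-s}\Big)^n\le\exp(3e^{m'}-n/m')\le\exp(-e^{m'}).$$

Fix $(x,y)\in\mathcal X$. The function $G(z,y)-H(z)$ is divisible by $\phi(z)-y$. By Lemma D.1, its quotient by $W(z,y)$ is holomorphic near $|z|\le r_m$. Cauchy's formula gives

$$G(x,y)=H(x)+\frac{W(x,y)}{2\pi i}\oint_{|z|=r_m}\frac{G(z,y)-H(z)}{W(z,y)(z-x)}\,dz.$$

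Here $|W(x,y)|\le C$, and $|W|\ge1$ on the contour. The terms involving $H$ therefore contribute $O(\exp(-e^{m'}))$.

In the remaining integral, move the contour out to $|z|=\sqrt m$, crossing no zero of $W$. On the new contour, $|G|\le Ce^{m/2}$ and $|W|\ge\frac12(e\rho)^{m/2}$. Thus $|G(x,y)|\le C\rho^{-m/2}=n^{-\beta+o(1)}$. ∎

For $d>2$, Lemma A.2 with $q=\lceil\log^2n\rceil$ gives noise-free sets with the same exponent. By (5) and Lemma A.1,

$$\mathcal R_T\le T^{\max\{1-\beta,0\}+o(1)},\qquad\mathcal R'_T\le T^{1/(1+\beta)+o(1)}.$$

Together with (1), these are the required upper bounds.

### D.2 Lower Bounds

We first construct a polynomial of controlled norm that nearly vanishes on the graph.

**Lemma D.3.** *There are real polynomials $P=P_n(z,w)$ such that, as $n\to\infty$:*

1. *$\|P\|_{\mathcal F}\le n^{\beta+o(1)}$;*
2. *$P\to\phi(z)-w$ locally uniformly on $\mathbb C^2$;*
3. *$p(z):=P(z,\phi(z))$ satisfies $|p(z)|\le n^{-2n}$ for $|z|\le2s+2$ and large $n$.*

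*Proof.* Let $m$ be the smallest element of $\mathcal M$ for which $M:=M_m$ satisfies $M^2\ge10n$. Then $m\sim\log n$. Let $P=\sum_{i\le m,\,j<5n}c_{ij}z^iw^j$ be the truncated Taylor series of $W$.

Cauchy's estimates on $|z|=r_m$, $|w|=M$ give $|c_{ij}|\le2e^{m/2}r_m^{-i}M^{-j}$. For $j<5n$ we have $j!M^{-2j}\le2^{-j}$. Hence

$$\|P\|_{\mathcal F}^2\le8\sum_{i=0}^me^m\,i!\,(\rho/m)^i.$$

The summands form a log-convex sequence, so the largest is at an endpoint. The first is $e^m\le\rho^m$, and the last is at most $e\sqrt m\,\rho^m$. Thus $\|P\|_{\mathcal F}\le Cm\rho^{m/2}$, which proves claim 1.

Fix $K$ and let $|z|,|w|\le K$. For large $n$, Lemma D.1 gives $|W(z,w')|\le4M$ on $|w'|=M$. Therefore

$$|W(z,w)-P(z,w)|\le8M(K/M)^{5n}\le n^{-2n}.$$

Claims 2 and 3 follow from the first formula for $W$. ∎

An exact observation could still detect the residual $p$. We hide it with a small random polynomial. Let $\xi\sim\mathcal N(0,I_n)$ and define

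$$\mu(z)=n^{-n}\sum_{i<n}\xi_iz^i,\qquad f_{\theta,\xi}(x)=f^\circ(x)+E(x)\big[\theta\epsilon P(x_1,x_2)+\mu(x_1)\big],\qquad|\theta|\le1.$$

We will choose $f^\circ$, $n$ and $\epsilon$ so that, as $T\to\infty$,

$$\|f^\circ\|_k\le B/2,\qquad n\ge T^c,\qquad\epsilon\sqrt T\to0,\qquad\epsilon\|P\|_{\mathcal F}\to0.\tag{9}$$

We have $\|E\mu\|_\infty\le\|\mu\|_{\mathcal F}\le n^{-n/2}|\xi|$. The event $\mathcal G=\{|\xi|\le n\}$ has probability at least $1-1/n$. On $\mathcal G$, the term $E\mu$ decays faster than every power of $T$, and $\|f_{\theta,\xi}\|_k\le B$ for large $T$.

**Lemma D.4.** *Assume (9) and fix $\kappa>0$. Consider an algorithm that makes at most $n$ observations at inputs with $\sigma<\kappa$. Let $\mathbb P_\theta$ be the law of its transcript under $f_{\theta,\xi}$, averaged over $\xi$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\to0$, uniformly over such algorithms and $|\theta|\le1$.*

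*Proof.* Put $v=\theta\epsilon p+\mu$ and $D(x)=P(x_1,x_2)-p(x_1)$. Then

$$f_{\theta,\xi}=f^\circ+E\,[\theta\epsilon D+v(x_1)].$$

Claim 2 of Lemma D.3 bounds $\partial_wP$ on compact sets. Hence $|D|\le C|x_2-\phi(x_1)|\le C\sigma$.

We modify the experiment twice. First, delete the term $Ev$ from the mean of every observation with $\sigma\ge\kappa$. Coupling the observations one at a time shows that this changes each law by at most $T\mathbb B\,\mathbb E\|Ev\|_\infty/\kappa=o(1)$ in total variation. Second, append $v(x_1)$ to the transcript just before each observation with $\sigma<\kappa$. This cannot decrease the distance between the two laws.

Given the appended values, all observations together contribute at most $CT\mathbb B\epsilon^2=o(1)$ to the KL divergence. It remains to bound the contribution of the appended values.

A repeated first coordinate contributes nothing. Suppose that $u_1,\dots,u_{j-1}$ have been used and that $u_j$ is new, where $j\le n$. The past depends on $\xi$ only through the values already appended. Define

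$$\Lambda(q)=q(u_j)-\sum_{i<j}\omega_iq(u_i),$$

where the $\omega_i$ are the Gaussian regression coefficients of $\mu(u_j)$ on $\mu(u_1),\dots,\mu(u_{j-1})$, with the nodes held fixed. Given the past, $\Lambda(v)$ is Gaussian with mean $\theta\epsilon\Lambda(p)$ and variance $n^{-2n}\sum_{i<n}\Lambda(z^i)^2>0$.

Let $I=\sum_{i<j}c_iz^i$ interpolate $p$ at $u_1,\dots,u_j$. Hermite's formula reads

$$I(z)=\frac1{2\pi i}\oint_{|\zeta|=2s+2}\frac{p(\zeta)}{\zeta-z}\Big(1-\prod_{l\le j}\frac{z-u_l}{\zeta-u_l}\Big)d\zeta.$$

For $|z|=1$, every factor in the product has modulus at most one, so $|I(z)|\le4n^{-2n}$. Parseval's identity gives $\sum c_i^2\le16n^{-4n}$.

Now $\Lambda(p)=\Lambda(I)=\sum c_i\Lambda(z^i)$. By the Cauchy–Schwarz inequality and $\epsilon\le1$, this appended value contributes at most $\frac12n^{2n}\sum c_i^2\le8n^{-2n}$. There are at most $n$ such values, so the total divergence is $o(1)$. Pinsker's inequality completes the proof. ∎

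Fix any $\zeta>0$, and put $g=E\cdot(\phi(x_1)-x_2)$. By Lemma D.3, $EP\to g$ uniformly on $\mathcal X$.

**Batch Regret.** Apply Lemma A.3 to $g$. Take $n=T\mathbb B$, $\epsilon=T^{-\beta-\zeta}$ and $f^\circ=\epsilon f_0$. Condition (9) holds because $\beta\ge1/2$, and Lemma D.4 applies to every algorithm.

Under $\mathbb P_0$, some $A_i$ is missed by at least $T/(\mathbb B+1)$ batches in expectation. Under $\mathbb P_{\theta_i}$, the expected number of misses, counted only on $\mathcal G$, is therefore at least $T/(\mathbb B+1)-o(T)$.

On $\mathcal G$, the function $f_{\theta_i,\xi}/\epsilon$ converges uniformly to $f_0+\theta_ig$, so each miss costs at least $\gamma\epsilon$. Some fixed $\xi\in\mathcal G$ thus forces expected regret at least $cT^{1-\beta-\zeta}$.

We also have $\mathcal R_T\ge c$. Indeed, the first batch is chosen without data, so it misses one of $\mathbb B+1$ fixed disjoint balls with probability at least $1/(\mathbb B+1)$. Taking $f$ to be $B$ times the kernel function at that ball's center gives the bound. Since $\zeta$ is arbitrary, the batch exponent follows.

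**Sequential Regret.** Let $\alpha=\min\{1/2,1/(1+\beta)\}$, $n=\lceil T^\alpha\rceil$ and $\epsilon=T^{\alpha-1-\zeta}$. Take $f^\circ=cE(x)x_2^{2L}$, with an integer $L>s^2$ and a small $c$. Then (9) holds.

The only maximizers of $f^\circ$ are $x^\pm=(0,\mp s,0,\dots,0)$. At these points, $\pm g(x^\pm)>0$ and $\sigma(x^\pm)>0$. Choose disjoint neighborhoods $N_\pm$ of $x^\pm$ in $\mathcal X$ on which $\pm g\ge c$ and $\sigma\ge\kappa$, for some $\kappa>0$. For large $T$, $\xi\in\mathcal G$ and $\theta=\pm1$:

- every input outside $N_+\cup N_-$ has regret at least $c$;
- every input in $N_\mp$ has regret at least $c\epsilon$, by comparison with $x^\pm$.

Given any algorithm, stop it just before a batch that would bring its number of observations with $\sigma<\kappa$ above $n$. Lemma D.4 applies to the stopped algorithm. Let $\mathcal E_\pm$ be the event that it is stopped, or that at least $T/2$ batches contain an input outside $N_\pm$.

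Since $N_+$ and $N_-$ are disjoint, one of these two events always occurs. For one of the signs, $\mathbb P_0(\mathcal E_\pm)\ge1/2$. For that sign and large $T$, the event $\mathcal E_\pm\cap\mathcal G$ has probability at least $1/3$ under $\theta=\pm1$.

On this event, the original algorithm either selects inputs outside $N_+\cup N_-$ at least $n/\mathbb B$ times, or selects inputs outside $N_\pm$ at least $T/2$ times. Its sequential regret is then at least $c\min\{n,\epsilon T\}\ge cT^{\alpha-\zeta}$. Fixing a worst $\xi\in\mathcal G$ and letting $\zeta\downarrow0$ completes the proof of Theorem 4.1. ∎

## Appendix E: Proof of Theorem 4.2

If $|P|\le\sigma$ for a nonzero polynomial $P$, apply Lemma A.4 with $g=EP$.

Suppose there is no such polynomial, and fix $n$. For $\eta>0$, let

$$K(\eta)=\inf_P\sup_{x\in\mathcal X}\frac{|P(x)|}{\sigma(x)+\eta},$$

where $P$ ranges over the monic polynomials of degree $n-1$ with all roots in $\mathcal X$. This family is compact. If $K(\eta)$ stayed bounded as $\eta\downarrow0$, a limit of near-minimizers would satisfy $|P|\le C\sigma$, a contradiction. Hence $K(\eta)\to\infty$.

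Choose $x_1,\dots,x_n\in\mathcal X$ at which

$$\prod_{i<j}|x_i-x_j|\Big/\prod_i\big(\sigma(x_i)+\eta\big)$$

is at least half its supremum. Put $P_i(x)=\prod_{j\ne i}(x-x_j)$. Varying $x_i$ alone shows that $\sigma(x_i)/|P_i(x_i)|\le2/K(\eta)$.

Let $\hat f$ be the Lagrange interpolant of one observation at each $x_i$. The noise contributes at most $2n(2s)^{n-1}/K(\eta)$ to $\mathbb E\|\hat f-f\|_\infty$, which is at most $2^{-n}$ for small $\eta$. The interpolation error of $f$ itself is at most $(2s)^n\|f^{(n)}\|_\infty/n!\le C2^{-n}$, by (4) and Cauchy's estimates.

Lemma A.1 with $\varepsilon_n=C2^{-n}$ gives $\mathcal R_T=O(1)$ and $\mathcal R'_T=O(\log T)$. ∎
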